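# Limits of SVD-Based Methods for Approximating Stable Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for the stable principal component pursuit (SPCP) problem alternate singular value decompositions (SVDs) with entrywise operations. On random data, the number of SVDs they need hardly depends on the size of the matrix. We show that no such guarantee holds for all data, even for a crude approximation. Our model allows, in each round, arbitrarily many matrix products and spectral functions, followed by arbitrarily many entrywise functions. For all large $m\le n$ there is an $m\times n$ data matrix on which, after $\exp(c(\log m)^{1/3})$ rounds, the objective still exceeds its minimum by a *factor* $\exp(c(\log m)^{1/3})$. When the error is measured against the nuclear norm of the low-rank component, both quantities become powers of $m$. The same holds for the approximation ratio in nuclear norm matrix completion. We also determine the optimal absolute error in high dimension. For solutions of norm $R$ and noise level $\delta$, it is of order $\sqrt m\,R^2/(k(R+\delta k))$ after $k$ SVDs.

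## 1. Introduction

Candès, Li, Ma and Wright [6] showed that an incoherent low-rank matrix can be separated from randomly located gross errors by convex optimization. Zhou et al. [22] extended this to data $D\in\mathbb R^{m\times n}$ that also contain dense noise, by means of the SPCP problem

$$(P):\qquad F^*=\min\{F(X,S):=\|X\|_*+\xi\|S\|_1\ :\ \|X+S-D\|_F\le\delta\}.$$

Throughout, $m\le n$ and $\xi=1/\sqrt n$. The norms $\|\cdot\|_*$ and $\|\cdot\|_2$ are the nuclear and spectral norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. An optimal solution is denoted by $(X^*,S^*)$, and $c,C$ denote positive absolute constants.

Aybat, Goldfarb and Iyengar [3] gave the first methods that solve $(P)$ to accuracy $\epsilon$ with $O(1/\epsilon)$ SVDs. Keeping track of the constants in their partially smoothed method gives, after $k$ SVDs,

$$F(X_k,S_k)-F^*\ \le\ \frac{C\sqrt m\,\|X^*\|_F}{k}\ \le\ \frac{C\sqrt m\,\|X^*\|_*}{k}\ \le\ \frac{C\sqrt m\,F^*}{k}.\tag{1.1}$$

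Their fastest method, NSA, had no complexity bound. It nevertheless used only 6 to 13 SVDs on random problems of orders 500 to 1500. Lin, Chen and Ma [11] also report nearly constant iteration counts for their augmented Lagrangian method. This raises two questions. Can a better method, or a better analysis, remove the dimension from (1.1)? Can it improve the rate $1/k$?

To answer them we need a model that contains these methods and their variants. Regard an $m\times n$ matrix as the upper right block of an otherwise zero matrix of order $m+n$. For a set $\mathcal M$ of matrices of that order, define two closures.

- $\operatorname{Alg}(\mathcal M)$ is the smallest subspace that contains $\mathcal M$ and the identity and is closed under transposition and matrix multiplication.
- $\operatorname{Had}(\mathcal M)$ is the smallest subspace that contains $\mathcal M$ and the all-ones matrix and is closed under transposition and the entrywise product $\odot$.

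Put

$$\mathcal W_0=\operatorname{Had}\{D,\ \mathbf 1_m\mathbf 1_n^T,\ I_m\oplus0,\ 0\oplus I_n\},\qquad \mathcal W_{k+1}=\operatorname{Had}(\operatorname{Alg}(\mathcal W_k)).$$

We call $(X,S)$ a **$k$-round pair** if it is feasible for $(P)$ and $X,S\in\mathcal W_k$.

By polynomial interpolation, $\operatorname{Alg}$ contains the result of applying any function to the nonzero singular values of one of its members. Likewise, $\operatorname{Had}$ contains every entrywise function of any number of its members. The coefficients may depend on $D$ in any way. Hence, when started in $\mathcal W_0$, the methods of [3, 4, 11, 17] use at most one round per SVD, whatever their rules for penalties, step sizes, momentum and restarts. So do their variants with nonconvex or learned thresholding functions.

Our main result answers the first question negatively.

**Theorem 1.1.** *Let $k\ge1$, $\kappa\ge1$ and $\log m\ge C\log(2k)\log^2(2k\kappa)$. There is a nonzero $D\in\mathbb R^{m\times n}$ such that, for every $0\le\delta\le\|D\|_F/(8\sqrt k)$, every $k$-round pair satisfies*
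$$F(X,S)\ge\kappa F^*.$$

Both $k$ and $\kappa$ can thus be of order $\exp(c(\log m)^{1/3})$. In particular, polylogarithmically many SVDs do not suffice even for a polylogarithmic approximation ratio.

Large outliers inflate $F^*$, so the middle bound in (1.1) is often the more informative one. For that bound the obstruction is polynomial.

**Theorem 1.2.** *Let $k\ge1$, $\kappa\ge1$, $m\ge C(k\kappa)^{50}$ and $\delta=0$. There is a $D\in\mathbb R^{m\times n}$ such that every $k$-round pair and every optimal solution satisfy*
$$F(X,S)-F^*\ge\kappa\|X^*\|_*>0.$$

For the second question, let $\mathcal D(R,\delta)$ be the set of $D$ for which $(P)$ has an optimal solution with $\|X^*\|_F^2+\|S^*\|_F^2\le R^2$. Put

$$K_\epsilon=\frac{\sqrt m\,R}{\sqrt{\epsilon(\epsilon+\sqrt m\,\delta)}}.$$

**Theorem 1.3.** *Let $R>0$ and $\delta\ge0$.*

(i) *If $k\ge1$ and $m\ge(224k)^4$, there is a $D\in\mathcal D(R,\delta)$ on which every $k$-round pair satisfies*
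$$F(X,S)-F^*\ge\frac{c\sqrt m\,R^2}{k(R+\delta k)}.$$

(ii) *For every $D\in\mathcal D(R,\delta)$, Algorithm 1 returns a feasible $\epsilon$-optimal pair using at most $1+85K_\epsilon$ SVDs, and at most that many rounds.*

The optimal number of SVDs is therefore of order $K_\epsilon$ whenever $C\le K_\epsilon\le m^{1/4}$. In this range the order $1/\epsilon$ of [3] is optimal for $\epsilon\ge\sqrt m\,\delta$, and no penalty rule for NSA improves it. For smaller $\epsilon$ the correct order is $1/\sqrt\epsilon$.

Algorithms for $(P)$ are surveyed in [12]. Classical lower bounds [13, 14, 21] choose a hard function or linear operator, so they do not apply to $(P)$, where only $D$ can be chosen. We borrow from them the idea of a chain that is revealed one link at a time. The sequence $\mathcal W_k$ is the walk refinement of Lichter, Ponomarenko and Schweitzer [10]. Building on Fürer [8], they showed that it can take linearly many rounds to stabilize. Qian and Morris [15] relate the closely connected Weisfeiler–Leman algorithm to the expressive power of neural solvers for semidefinite programs.

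Slow stabilization alone does not give Theorem 1.1. A chain of $k$ links must cost less in total than it costs to cut any one link. We achieve this by combining bent functions [16] with a determinantal representation in the manner of Valiant [19]. Algorithm 1 belongs to the level-set family of [1, 2, 20].

Our bounds concern the model above and are not bounds on running time. The model excludes interior point steps, sampling, and tie-breaking between equal singular values. Theorem 3.1 extends the main result to stable methods with random starting points. We do not know whether Theorem 1.1 holds with powers of $m$.

## 2. Reduction to a Problem on Lines

In this section we embed a combinatorial problem in $(P)$. Let $V$ be a finite vector space over $\mathbb F_2$. For $f:V\to\mathbb R$ and a character $\chi$ of $V$, define

$$\hat f(\chi)=\sum_uf(u)\chi(u),\qquad\|f\|_A=\frac1{|V|}\sum_\chi|\hat f(\chi)|,\qquad\|f\|_B=\max_\chi|\hat f(\chi)|.$$

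We use three elementary facts.

**(F1)** Both norms are unchanged if $f$ is transported by an injective affine map and extended by zero. Indeed, characters pull back to characters up to sign, and each occurs equally often.

**(F2)** The indicator of an affine subspace has $A$-norm 1, by (F1). These indicators are the Dirac combs of [7].

**(F3)** Let $p,p',p+e,p'+e$ be distinct. The function that takes the values $\eta,-\eta,\beta,\beta$ at these points, and vanishes elsewhere, has $B$-norm $2\max\{|\eta|,|\beta|\}$. Its transform is
$$\eta\,(\chi(p)-\chi(p'))+\beta\chi(e)\,(\chi(p)+\chi(p')),$$
and exactly one of the two brackets is nonzero.

An *array* is a real function on $V\times V$. The sets $V\times\{v\}$ are *horizontal lines*, and the sets $\{u\}\times V$ are *vertical lines*. For $\Gamma\subset V\times V$, let $\mathsf h(\Gamma)$ be obtained by replacing the part of $\Gamma$ on each horizontal line by its affine hull. Define $\mathsf v(\Gamma)$ in the same way with vertical lines. (Similar operations occur in the bilinear Bogolyubov theorem [5].) A set $\Sigma$ generates the increasing sequence

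$$\Gamma_0=\mathsf v(\Sigma),\qquad\Gamma_{2i+1}=\mathsf h(\Gamma_{2i}),\qquad\Gamma_{2i+2}=\mathsf v(\Gamma_{2i+1}).$$

**Lemma 2.1.** *Let $\ell=2|V|$, $0<\omega_0\le1$ and $\ell^4/\omega_0^2\le m\le n$. There are a number $\omega\in(\omega_0/\sqrt2,\omega_0]$ and a linear map $M$ from arrays to $\mathbb R^{m\times n}$ with the following properties.*

(i) $\langle Mx,My\rangle=\ell^3\langle x,y\rangle$.

(ii) $\|Mx\|_*=\ell^3\sum_v\|x(\cdot,v)\|_A$ *and* $\|Mx\|_2=\max_v\|x(\cdot,v)\|_B$.

(iii) $\xi\|Mx\|_1=\ell^3\omega\sum_u\|x(u,\cdot)\|_A$ *and* $\|Mx\|_\infty=(\xi/\omega)\max_u\|x(u,\cdot)\|_B$. *Each entry of $Mx$ is a fixed multiple of $\widehat{x(u,\cdot)}(\chi)$ for some fixed $u$ and $\chi$.*

(iv) *Let $D=Md$ with $d$ supported in $\Sigma$. If $x$ vanishes on $\Gamma_{2k}$, then $Mx$ is orthogonal to $\mathcal W_k$. This remains true if other matrices $Md'$, with $d'$ supported in $\Sigma$, are added to the generators of $\mathcal W_0$.*

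*Proof.* See Appendix A. ∎

An SVD thus acts along horizontal lines, and an entrywise operation acts along vertical lines. We can therefore use different dual certificates for the two norms, provided that the method cannot yet tell them apart.

**Lemma 2.2.** *In the setting of Lemma 2.1(iv), let $y,y',y''$ agree on $\Gamma_{2k}$, and suppose that*
$$\|y'(\cdot,v)\|_B\le1\ \text{ for all }v,\qquad\|y''(u,\cdot)\|_B\le\omega\ \text{ for all }u.\tag{2.1}$$
*Then every $k$-round pair satisfies $F(X,S)\ge\langle My,D\rangle-\delta\|My\|_F$. If $y=y'=y''$, this holds for every feasible pair.*

*Proof.* We have $\|My'\|_2\le1$ and $\|My''\|_\infty\le\xi$. By Lemma 2.1(iv),
$$F(X,S)\ge\langle My',X\rangle+\langle My'',S\rangle=\langle My,X+S\rangle\ge\langle My,D\rangle-\delta\|My\|_F.$$
If the three arrays coincide, the equality holds for all $X$ and $S$. ∎

## 3. Lower Bound for the Approximation Ratio

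We construct a cycle of layers in which each occupied line is a large affine subspace shared by two consecutive layers. A whole line is cheap by (F2). Splitting it between its two layers is expensive.

*Proof of Theorem 1.1.* Let $b$ be the least integer with $N:=2^b-1>4k+3$, and let $a$ be the least integer with $2^a\ge6N\kappa$. Let $\mathbb K$ be the field with $2^b$ elements, and let $\zeta$ generate its multiplicative group. Take
$$V=\mathbb K^{(a+1)\times(a+1)},\qquad\omega_0=1.$$
Since $\log_2\ell=1+b(a+1)^2$, the hypothesis on $m$ allows us to apply Lemma 2.1. Note that $\omega>2/3$.

**The layers.** For $\alpha,\beta\in\mathbb F_2^a$, put

$$T(\alpha,\beta)=\begin{pmatrix}I_a&\alpha\\(1+\zeta)\beta^T&1\end{pmatrix},\qquad\text{so that}\qquad\det T(\alpha,\beta)=1+(1+\zeta)\beta^T\alpha.$$

The determinant is 1 if $\beta^T\alpha=0$, and it is $\zeta$ if $\beta^T\alpha=1$. These matrices form an $\mathbb F_2$-affine subspace $\mathcal T$ of invertible matrices. Define

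$$\mathcal E=\{(u,v):uv\in\mathcal T\},\qquad\sigma(u,v)=(-1)^{\beta^T\alpha}\ \text{ when }uv=T(\alpha,\beta),$$

and let $\sigma=0$ off $\mathcal E$.

Only lines indexed by invertible matrices meet $\mathcal E$. They meet it in the affine subspaces $u^{-1}\mathcal T$ and $\mathcal Tv^{-1}$. Summing first over $\alpha$ shows that every Fourier coefficient of $(-1)^{\beta^T\alpha}$ is $\pm2^a$. By (F1),

$$\text{the restriction of }\sigma\text{ to each such line has }B\text{-norm }2^a.\tag{3.1}$$

Assign levels in $\mathbb Z/2N\mathbb Z$ to these lines. The vertical line $u$ has level $2i$ if $\det u=\zeta^{-i}$. The horizontal line $v$ has level $2i-1$ if $\det v=\zeta^i$. Every level contains $\nu=|SL_{a+1}(\mathbb K)|$ lines.

Suppose that $(u,v)\in\mathcal E$ and $u$ has level $2i$. Then $v$ has level $2i-1$ if $\sigma(u,v)=1$, and level $2i+1$ otherwise. Let the layer $\mathcal E_j$ consist of the points of $\mathcal E$ whose two lines have levels $j$ and $j+1$. The lines of level $j$ then partition $\mathcal E_{j-1}\cup\mathcal E_j$. Moreover,

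$$\sigma=(-1)^{j+1}\text{ on }\mathcal E_j,\qquad|\mathcal E_j|=\tfrac\nu2\left(4^a+(-1)^{j+1}2^a\right).\tag{3.2}$$

**The data.** Recall that $N$ is odd. Put

$$x^0=1_{\mathcal E_0\cup\dots\cup\mathcal E_N},\qquad s^0=-1_{\mathcal E_1\cup\dots\cup\mathcal E_{N-1}},\qquad d=x^0+s^0=1_{\mathcal E_0\cup\mathcal E_N},$$

and let $D=Md$. The support of $x^0$ is the part of $\mathcal E$ on the horizontal lines of levels $1,3,\dots,N$. The support of $s^0$ is the part on the vertical lines of levels $2,4,\dots,N-1$. By (F2),

$$F^*\le F(Mx^0,Ms^0)\le\ell^3\nu N.\tag{3.3}$$

**The certificates.** Take $\Sigma=\mathcal E_0\cup\mathcal E_N$. On each line, $\mathcal E$ is affine and meets only two consecutive layers. Hence each hull operation stays inside $\mathcal E$ and advances by at most one layer. It follows that $\Gamma_{2k}$ lies in the layers within cyclic distance $2k+1$ of $0$ or $N$.

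Define three arrays, each equal to $\omega2^{-a}\sigma$ on the following set and zero elsewhere:

- $y'$, on the horizontal lines with level in $[N-2k-1,\,N+2k+2]$;
- $y''$, on the vertical lines with level in the same interval;
- $y$, on the layers $\mathcal E_j$ with $|j-N|\le2k+1$.

They differ only on the layers $N\pm(2k+2)$. These layers miss $\Gamma_{2k}$ because $N>4k+3$. Condition (2.1) follows from (3.1).

By (3.2), no layer is larger than $\mathcal E_N$, and

$$\langle y,d\rangle=\omega2^{-a}|\mathcal E_N|\ge\frac{\nu2^a}3,\qquad\|y\|\,\|d\|\le\sqrt{2(4k+3)}\,\langle y,d\rangle\le4\sqrt k\,\langle y,d\rangle.$$

The bound on $\delta$ therefore gives $\delta\|My\|_F\le\frac12\langle My,D\rangle$. By Lemma 2.2 and (3.3), every $k$-round pair satisfies

$$F(X,S)\ge\tfrac12\langle My,D\rangle\ge\frac{\ell^3\nu2^a}6\ge\kappa F^*.\tag{3.4}$$

This proves the theorem. ∎

**Remark 3.1.** The hard matrix is the sum of a low-rank matrix and a sparse one. The transform of the indicator of a $2a$-dimensional affine subspace is nonzero on a fraction $4^{-a}$ of the characters. By the formulas in Appendix A, $Mx^0$ has rank at most $4^{-a}m$, and $Ms^0$ has at most $4^{-a}mn$ nonzero entries.

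The instance is highly symmetric. We next show that a random perturbation does not help a method that depends stably on it.

**Theorem 3.1.** *Let $m=n$, $\delta=0$ and $k,\kappa,\Lambda\ge1$. Let $A$ be a random tuple of matrices of order $2n$, independent of $D$, with $\mathbb E\|A\|_F^2\le1$. Suppose that for every $D$ and every tuple $A$, a method returns a $k$-round pair $z(D,A)$, where $A$ is added to the generators of $\mathcal W_0$. Suppose also that*
$$\|z(D,A)-z(D,A')\|_F\le\Lambda\|D\|_F\|A-A'\|_F.$$
*If $\log(n/\Lambda^4)\ge C\log(2k)\log^2(2k\kappa)$, then $\mathbb E\,F(z(D,A))\ge\kappa F^*$ for some $D\ne0$.*

*Proof.* Use the preceding arrays with the version of $M$ in Remark A.1. Its range occupies a fraction at most $\ell^2/\sqrt n$ of the rows and of the columns. Compose $M$ with independent uniformly random permutations of the rows and columns.

Let $A'$ be obtained from $A$ by zeroing every entry that has an occupied index. Then $\mathbb E\|A-A'\|_F^2\le2\ell^2/\sqrt n$.

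Put $Y=(My',My'')$. By Remark A.1, Lemma 2.1(iv) applies to the run with input $A'$. Hence $\langle Y,z(D,A')\rangle=\langle My,D\rangle$. Each of $y'$ and $y''$ occupies at most $4k+5$ layers, so $\|Y\|_F\|D\|_F\le6\sqrt k\,\langle My,D\rangle$. Therefore

$$\mathbb E\,F(z(D,A))\ge\mathbb E\,\langle Y,z(D,A)\rangle\ge\left(1-6\sqrt{2k}\,\Lambda\ell n^{-1/4}\right)\langle My,D\rangle.$$

The bracket is at least $1/2$ when $C$ is large. Apply the last two inequalities in (3.4), and fix permutations that attain at least the average. ∎

## 4. Polynomial Lower Bound Relative to the Low-Rank Component

In this section the sparse component is allowed to be expensive. Only the horizontal lines must then be large, and a construction of polynomial size suffices.

Let $\mathbb K$ be a field whose order $r$ is a power of two. Define $\lambda:\mathbb K^2\to\mathbb K$ by $\lambda(\alpha,\beta)=\beta+\alpha^3$. Each level set of $\lambda$ has $r$ points. The following estimate is classical; see Gold [9].

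**Lemma 4.1.** *The difference of the indicators of two level sets of $\lambda$ has $B$-norm at most $4\sqrt r$.*

*Proof.* Let $\psi=(-1)^{\operatorname{Tr}(\cdot)}$. At the trivial character the transform of the difference is zero. At a nontrivial character $\psi(g\alpha+h\beta)$, each indicator has transform $\pm U$, where $U=\sum_\alpha\psi(g\alpha+h\alpha^3)$. If $h=0$, then $U=0$. Otherwise, since $\psi(z)=\psi(z^2)$,
$$U^2=\sum_t\psi(gt+ht^3)\sum_\alpha\psi\big((ht+h^2t^4)\alpha^2\big).$$
The inner sum vanishes except for at most four values of $t$.Hence $U^2\le4r$. ∎

*Proof of Theorem 1.2.* Let $r$ be the least power of two with $\sqrt r\ge36k\kappa$. Put
$$N=k+1,\qquad V=(\mathbb K^2)^3,\qquad\omega_0=\frac1{2\sqrt r}.$$
Then $\ell^4/\omega_0^2=64r^{25}\le m$ for large $C$. Since $\omega>1/(3\sqrt r)$ and $N\le2k$, we have

$$\tfrac12\omega r^3\ge3\kappa Nr^2.\tag{4.1}$$

**The planes.** Index the three components of $u\in V$ modulo 3, and fix distinct elements $c_0,\dots,c_{N+2}$ of $\mathbb K$. For $0\le j\le N$, let
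$$P_j=\{u:\lambda(u_i)=c_i\text{ for }i=j,j+1,j+2\}.$$
These sets are disjoint, and each has $r^3$ points.

For $1\le j\le N$, a *plane of level $j$* is obtained by fixing $u_j$ and $u_{j+1}$, with $\lambda$-values $c_j$ and $c_{j+1}$, and leaving the third component free. There are $r^2$ planes of level $j$. They are disjoint and cover $P_{j-1}$ and $P_j$.

Any two planes have a fixed component in common. Since the $c_i$ are distinct, planes of levels $i<j$ can meet only if $j=i+1$, and then only inside $P_i$. Thus the points of $P_1,\dots,P_{N-1}$ lie on two planes, and all other points lie on at most one.

**The data.** In the second coordinate, write $V=\mathbb K^3\times\mathbb K^2\times\mathbb K$. Give the $Nr^2\le r^3$ planes $Q$ distinct labels $v_Q\in\mathbb K^3\times\{0\}\times\{0\}$, and put $e(u)=(0,\,u_0+u_1+u_2,\,1)$.

Call $(u,v_Q)$, for $u\in Q$, an *inner point*, with the level of $Q$. If $u\notin P_0$, give it the *twin* $(u,v_Q+e(u))$. The map $e$ is injective on each plane, so each twin is alone on its horizontal line.

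The inner points and twins on a vertical line $u\notin P_0$, if there are any, form an affine subspace of size two or four. We call it a *joint*. Let $x^0$ be the indicator of the inner points, and let $s^0$ be minus the indicator of the joints. Put $d=x^0+s^0$ and $D=Md$. Then $d=1$ on the inner points over $P_0$, $d=-1$ on the twins, and $d=0$ elsewhere. By (F2),
$$\|Mx^0\|_*=\ell^3Nr^2.$$

On each joint, let $y^0$ distribute the total value $-\omega$ equally among the twins. Let $y^0=0$ elsewhere. Then
$$\|My^0\|_2\le\omega\le\tfrac12,\qquad\|My^0\|_\infty\le\xi,\qquad\langle My^0,D\rangle=\xi\|Ms^0\|_1.$$
Consequently, every optimal solution satisfies

$$\tfrac12\|X^*\|_*+\langle My^0,D\rangle\ \le\ F^*\ \le\ \ell^3Nr^2+\langle My^0,D\rangle.\tag{4.2}$$

In particular, $\|X^*\|_*\le2\ell^3Nr^2$.

**The certificates.** Let $\Sigma$ be the support of $d$. We claim that, for $0\le j\le k$, every point of $\Gamma_{2j}$ is a twin, an inner point of level at most $j$, or an inner point over $P_j$.

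The set just described meets each vertical line in a whole joint or in at most two points. It is therefore fixed by $\mathsf v$. For $j=0$ it equals $\Sigma$. Applying $\mathsf h$ to it adds only inner points of level $j+1$. The claim follows by induction. In particular, the inner points over $P_N$ are not in $\Gamma_{2k}$.

On the inner points of level $j$, let $w'$ equal $1$ over $P_{j-1}$ and $-1$ over $P_j$. Let $w'=0$ elsewhere. Obtain $w''$ from $w'$ by deleting the values over $P_N$, and put
$$y'=y^0+\tfrac\omega2w',\qquad y=y''=y^0+\tfrac\omega2w''.$$
These arrays agree on $\Gamma_{2k}$. We check (2.1).

- On the horizontal line $v_Q$, Lemma 4.1 bounds the norm of $y'$ by $2\omega\sqrt r\le1$.
- On the horizontal line of a twin, the norm of $y'$ is at most $\omega$.
- On a joint of size four, $w''$ has opposite values at the two inner points. By (F3), $y''$ has norm $\omega$.
- Every other vertical line carries at most one nonzero value of $y''$, of modulus at most $\omega$.

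Since $\langle w'',d\rangle=r^3$, Lemma 2.2, (4.2) and (4.1) give
$$F(X,S)-F^*\ge\ell^3\left(\tfrac12\omega r^3-Nr^2\right)\ge2\kappa\ell^3Nr^2\ge\kappa\|X^*\|_*.$$
Applied to $(X,S)=(0,D)$, the first two inequalities also show that $X^*\ne0$. ∎

**Corollary 4.2.** *If $m\ge C(k\kappa)^{50}$, there is a matrix completion problem*
$$\min\{\|X\|_*:X=D\text{ on }\Omega\},$$
*with positive optimal value, for which every feasible $X\in\mathcal W_k$ has at least $\kappa$ times the optimal nuclear norm. Here the observed entries and the indicator of $\Omega$ are among the generators of $\mathcal W_0$.*

*Proof.* Let $\Omega$ be the zero set of $My^0$. The inputs are entrywise functions of $D$ and $My^0$, so Lemma 2.1(iv) applies.

On each vertical line, the transform of $s^0$ vanishes wherever that of $y^0$ does. The transforms of $w''$ and $y^0$ have disjoint supports, as in (F3). By Lemma 2.1(iii), $Mx^0$ is feasible and $Mw''$ is supported in $\Omega$. Every feasible $X\in\mathcal W_k$ therefore satisfies
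$$\|X\|_*\ge\tfrac\omega2\langle Mw',X\rangle=\tfrac\omega2\langle Mw'',X\rangle=\tfrac\omega2\langle Mw'',D\rangle\ge3\kappa\|Mx^0\|_*.$$
The optimal value is positive because $\langle Mw'',D\rangle\ne0$. ∎

## 5. Optimal Rate for the Absolute Error

### 5.1. Lower bound

*Proof of Theorem 1.3(i).* Let $\ell$ be the largest power of two with $\ell^4\le m$. Write $V=V'\times\mathbb F_2^2$ with $|V'|=\ell/8$, and put
$$\omega_0=1,\qquad N=4k+3,\qquad J=\lfloor\ell/(16N)\rfloor,\qquad\gamma^2=\ell^3JN.$$
The hypothesis gives $J\ge1$. Hence $\gamma^2\ge\ell^4/32\ge m/512$.

We build $J$ staircases. Each uses labels $g_0,\dots,g_{N+1}\in V'\times\{0\}$, and all $J(N+2)$ labels are distinct. For $0\le j\le N$, let
$$p_j=\begin{cases}(g_j,g_{j+1})&\text{if $j$ is even},\\(g_{j+1},g_j)&\text{if $j$ is odd}.\end{cases}$$
The points $p_{j-1}$ and $p_j$ share a line, which is horizontal for odd $j$ and vertical for even $j$.

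Let $e_1,e_2,\dots$ cycle through the three nonzero elements of $\{0\}\times\mathbb F_2^2$. The $j$th *joint* consists of $p_{j-1}$, $p_j$ and two *twins*, obtained by translating these points by $e_j$ along their common line. Since $e_j\ne e_{j+2}$, each twin is alone on its other line.

Let $x^0$ be the indicator of all odd joints, and let $s^0$ be minus the indicator of all even joints. Let $y^0$ equal $1/2$ on the twins of odd joints, $-\omega/2$ on the twins of even joints, and zero elsewhere. Put
$$Y^0=My^0,\qquad(X^0,S^0)=\frac R{2\gamma}(Mx^0,Ms^0),\qquad D=X^0+S^0+\delta\frac{Y^0}{\|Y^0\|_F}.$$

The pair $(X^0,S^0)$ is feasible and has norm $R$. Also, $\|Y^0\|_F\ge\gamma/2$. Since $1/2\le\omega\le1$, the choice $y'=y''=y^0$ satisfies (2.1). Moreover,
$$\langle Y^0,D\rangle-\delta\|Y^0\|_F=\langle Y^0,X^0+S^0\rangle=F(X^0,S^0).$$
By Lemma 2.2, $(X^0,S^0)$ is optimal. Thus $D\in\mathcal D(R,\delta)$.

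Let $\Sigma$ consist of all twins and all endpoints $p_0,p_N$. It supports the array that defines $D$. We have $\Gamma_0=\Sigma$, and step $i\le2k$ adds only the points $p_i$ and $p_{N-i}$. Hence $p_{2k+1}\notin\Gamma_{2k}$.

On every staircase put
$$w'=\sum_{j=0}^{2k+1}(-1)^j1_{p_j},\qquad w''=\sum_{j=0}^{2k}(-1)^j1_{p_j}.$$
For $0\le\eta\le1/3$, the arrays $y'=y^0+\eta w'$ and $y=y''=y^0+\eta w''$ agree on $\Gamma_{2k}$. They satisfy (2.1), by (F3) and $2\eta\le\omega$.

The matrix $W=Mw''$ is orthogonal to $Y^0$. It satisfies $\|W\|_F^2\le\gamma^2/2$ and $\langle W,D\rangle=R\gamma/(2N)$. Lemma 2.2 now gives
$$F(X,S)-F^*\ge\eta\langle W,D\rangle-\frac{\delta\eta^2\|W\|_F^2}{2\|Y^0\|_F}\ge\frac\gamma2\left(\frac{\eta R}N-\delta\eta^2\right).$$
With $\eta=R/(3R+2\delta N)$, the right side is at least
$$\frac{\gamma R^2}{4N(3R+2\delta N)}.$$
The claim follows from $N\le7k$ and $\gamma^2\ge m/512$. ∎

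### 5.2. Level-set algorithm

For $z=(X,S)$, write $\rho(z)=X+S-D$ and $\phi(z)=\frac12\|\rho(z)\|_F^2$. The gradient of $\phi$ is 2-Lipschitz.

Let $\Pi_t$ be the Euclidean projection onto $\{F\le t\}$. It soft-thresholds the singular values of $X$ and the entries of $S$, with a common multiplier found by sorting. It therefore needs one SVD; see [20] and [1, Lemma 5.2].

We use the accelerated scheme in [18]. Start from $z_0=v_0=0$ and $\theta_0=1$. Define $\theta_{i+1}\in(0,1)$ by $(1-\theta_{i+1})/\theta_{i+1}^2=1/\theta_i^2$, so that $\theta_i\le2/(i+2)$. Then iterate

$$\begin{aligned}y_i&=(1-\theta_i)z_i+\theta_iv_i,\\v_{i+1}&=\Pi_t\big(v_i-\nabla\phi(y_i)/(2\theta_i)\big),\\z_{i+1}&=(1-\theta_i)z_i+\theta_iv_{i+1}.\end{aligned}\tag{5.1}$$

**Lemma 5.1.** *For $j\ge1$ we have $F(z_j)\le t$. If $D\in\mathcal D(R,\delta)$ and $t\ge F^*$, then $\|\rho(z_j)\|_F^2\le\delta^2+8R^2/j^2$.*

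*Proof.* The first claim follows from convexity and $\theta_0=1$. For the second, let $z^*$ be an optimal pair of norm at most $R$, and let $l_i$ be the linearization of $\phi$ at $y_i$. By smoothness,
$$\phi(z_{i+1})\le(1-\theta_i)l_i(z_i)+\theta_i\left(l_i(v_{i+1})+\theta_i\|v_{i+1}-v_i\|_F^2\right).$$
The point $v_{i+1}$ minimizes the last bracket over $\{F\le t\}$, and this set contains $z^*$. Strong convexity of the bracket and $l_i\le\phi$ give
$$\phi(z_{i+1})-\phi(z^*)\le(1-\theta_i)\big(\phi(z_i)-\phi(z^*)\big)+\theta_i^2\left(\|z^*-v_i\|_F^2-\|z^*-v_{i+1}\|_F^2\right).$$
Dividing by $\theta_i^2$ and summing yields $\phi(z_j)-\phi(z^*)\le\theta_{j-1}^2R^2\le4R^2/j^2$. ∎

For feasible $z$, let $\operatorname{repair}(z)=z$. Otherwise, let $\operatorname{repair}(z)$ subtract $(1-\delta/\|\rho(z)\|_F)\rho(z)$ from $S$. The result is feasible. Since $\xi\|\cdot\|_1\le\sqrt m\|\cdot\|_F$, this raises $F$ by at most $\sqrt m\,(\|\rho(z)\|_F-\delta)_+$.

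**Algorithm 1: LEVEL-SET BISECTION$(D,\delta,R,\epsilon)$**

1. Set $\tau\leftarrow0$, $\Delta\leftarrow\sqrt{2m}\,R$ and $\bar z\leftarrow\operatorname{repair}(0,0)$.
2. If $\Delta\le\epsilon$, return $\bar z$.
3. Set $h\leftarrow\Delta/(4\sqrt m)$ and $j\leftarrow\lceil\sqrt8R/\sqrt{h(h+2\delta)}\,\rceil$.
4. Compute $z_j$ from (5.1) with $t=\tau+\Delta/2$.
5. If $\|\rho(z_j)\|_F\le\delta+h$, set $\bar z\leftarrow\operatorname{repair}(z_j)$. Otherwise set $\tau\leftarrow\tau+\Delta/4$.
6. Set $\Delta\leftarrow3\Delta/4$ and go to Step 2.

*Proof of Theorem 1.3(ii).* We show that Step 2 is always reached with
$$\tau\le F^*\le F(\bar z)\le\tau+\Delta.$$
This holds initially because $\|D\|_F\le\delta+\sqrt2R$.

*Case 1: the test in Step 5 succeeds.* The new $\bar z$ satisfies $F(\bar z)\le t+\sqrt m\,h=\tau+3\Delta/4$.

*Case 2: the test fails.* Lemma 5.1 gives $t<F^*$, so the new $\tau$ is still a lower bound. The updates leave $\tau+\Delta$ unchanged.

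The output is therefore feasible and $\epsilon$-optimal.

It remains to count SVDs. The first projection in every call of Step 4 is applied to $(D/2,D/2)$, so all these projections share one SVD. Beyond that, a call uses
$$j-1\le\frac{4\sqrt{8m}\,R}{\sqrt{\Delta(\Delta+8\sqrt m\,\delta)}}$$
SVDs. This bound grows by a factor of at least $2/\sqrt3$ from one call to the next, and the last call has $\Delta>\epsilon$. The total is at most
$$1+\frac{4\sqrt8}{1-\sqrt3/2}\,K_\epsilon\le1+85K_\epsilon.$$
Apart from singular value thresholding, all matrix operations are entrywise. The same bound therefore holds for the number of rounds. ∎

## Appendix A. Proof of Lemma 2.1

**Step 1: a basis adapted to both products.** Let $\mathbb L$ be the field with $\ell$ elements, and write $*$ for its multiplication. Let $G=\mathbb L^2$ and $q=|G|=\ell^2$. Choose an $\mathbb F_2$-basis of $G$, and put $\chi_h(z)=(-1)^{h\cdot z}$. Let $P_g$ be the permutation matrix of translation by $g$. Define symmetric matrices of order $q^2$ by
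$$B_{g,h}=P_g\otimes\tfrac1q\chi_h\chi_h^T,\qquad g,h\in G.$$
They are mutually orthogonal, and each has squared Frobenius norm $q$. They multiply according to

$$B_{g,h}B_{g',h'}=1_{h=h'}\,B_{g+g',h},\qquad B_{g,h}\odot B_{g',h'}=\tfrac1q\,1_{g=g'}\,B_{g,h+h'}.\tag{A.1}$$

They also satisfy

$$I=\sum_hB_{0,h},\qquad\mathbf 1\mathbf 1^T=q\sum_gB_{g,0},\qquad B_{g,h}\mathbf 1=1_{h=0}\,\mathbf 1.\tag{A.2}$$

For $f:G\times G\to\mathbb R$, put $B(f)=\sum_{g,h}f(g,h)B_{g,h}$. The vector $\chi_z\otimes\chi_h$ is an eigenvector of $B(f)$, with eigenvalue $\sum_gf(g,h)\chi_z(g)$. The entries of $B(f)$ are the numbers $q^{-1}\sum_hf(g,h)\chi_h(z)$, and each pair $(g,z)$ occurs $q^2$ times. Hence

$$\begin{aligned}\|B(f)\|_*&=q\sum_h\|f(\cdot,h)\|_A,&\|B(f)\|_2&=\max_h\|f(\cdot,h)\|_B,\\\|B(f)\|_1&=q^2\sum_g\|f(g,\cdot)\|_A,&\|B(f)\|_\infty&=q^{-1}\max_g\|f(g,\cdot)\|_B.\end{aligned}\tag{A.3}$$

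**Step 2: the map $M$.** By (A.1), products generate linear spans along lines, which are larger than affine hulls. The following lift prevents the extra points from creating shortcuts.

Fix an $\mathbb F_2$-hyperplane $\mathbb L_0\subset\mathbb L$, and identify $V$ affinely with $\mathbb L\setminus\mathbb L_0$. For an array $x$, define
$$\tilde x\big((u,\alpha),(v,\beta)\big)=\begin{cases}x(u,v)&\text{if }u,v\in V\text{ and }\alpha+\beta=u*v,\\0&\text{otherwise.}\end{cases}$$
On the vertical line $(u,\alpha)$ with $u\in V$, this is $x(u,\cdot)$ transported by the injective affine map $v\mapsto(v,\alpha+u*v)$. The same holds for horizontal lines. Thus each line of $x$ appears $\ell$ times, with unchanged norms.

Let $L=\lfloor\omega_0^2n/q^2\rfloor\ge1$ and $\omega=\xi q\sqrt L$. Since $\lfloor t\rfloor>t/2$ for $t\ge1$, we have $\omega_0/\sqrt2<\omega\le\omega_0$. Define $Mx$ by placing $L$ copies of $L^{-1/2}B(\tilde x)$ side by side and padding with zeros. This is possible because $q^2\le m$ and $Lq^2\le n$. The repetition preserves inner products and nonzero singular values. Parts (i)–(iii) now follow from Step 1 and (F1).

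**Step 3: closed sets of indices.** Put $G_0=\mathbb L_0\times\mathbb L$ and $H=\{0\}\times\mathbb L$. For $\Gamma\subset V\times V$, let $\Gamma^+\subset G\times G$ be the union of the following sets, where $\alpha$ and $\beta$ range over $\mathbb L$:

1. the sets $G\times\{0\}$, $\{0\}\times G$, $G_0\times H$ and $H\times G_0$;
2. the points $((u,\alpha),(v,\beta))$ with $(u,v)\in\Gamma$ and $\alpha+\beta=u*v$;
3. the points $((u,\alpha),(w,u*w))$ with $w=v+v'$ and $(u,v),(u,v')\in\Gamma$;
4. the points $((w,w*v),(v,\beta))$ with $w=u+u'$ and $(u,v),(u',v)\in\Gamma$.

The set $\Gamma^+$ increases with $\Gamma$. We claim that if $\mathsf v(\Gamma)=\Gamma$, then the section $\{h:(g,h)\in\Gamma^+\}$ is a subgroup of $G$ for every $g$.

*Case 1: $g=(u,\alpha)$ with $u\in V$.* If $\Gamma$ has no point over $u$, the section is $\{0\}$. Otherwise item 2 contributes an affine subspace, and item 3 contributes its direction space. Over $\mathbb F_2$, their union is a subgroup.

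*Case 2: $g=(w,\alpha)$ with $w\in\mathbb L_0\setminus\{0\}$.* Item 1 contributes $H$. The equation $w*v=\alpha$ determines $v$, so item 4 contributes either nothing or the single coset $\{v\}\times\mathbb L$ of $H$. The union is again a subgroup.

*Case 3: $g\in H$.* The section is $G$ if $g=0$, and it is $G_0$ otherwise.

This proves the claim. By symmetry, if $\mathsf h(\Gamma)=\Gamma$, then all horizontal sections of $\Gamma^+$ are subgroups.

**Step 4: closed spaces of matrices.** The $m+n$ indices consist of $L+1$ copies of $G\times G$ and a set $Z$ of padding indices. Let $\mathcal A(\Gamma)$ be the space of matrices of order $m+n$ with the following block structure:

- every block between two copies, equal or not, lies in $\operatorname{span}\{B_{g,h}:(g,h)\in\Gamma^+\}$;
- every block with rows in a copy and columns in $Z$ has the form $\mathbf 1a^T$;
- every block with rows in $Z$ and columns in a copy has the form $a\mathbf 1^T$;
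- the $Z\times Z$ block is arbitrary.

This space is closed under transposition. By (A.2), it contains the identity, the all-ones matrix, and the three generators of $\mathcal W_0$ other than $D$. It contains $Md$ whenever $d$ is supported in $\Gamma$.

By (A.1) and Step 3, $\mathcal A(\Gamma)$ is closed under $\odot$ when $\mathsf v(\Gamma)=\Gamma$. It is closed under matrix multiplication when $\mathsf h(\Gamma)=\Gamma$. For products that involve the padding, this follows from (A.2): the vector $B_{g,h}\mathbf 1$ is a multiple of $\mathbf 1$, and $\mathbf 1a^Tb\mathbf 1^T$ is a multiple of $\mathbf 1\mathbf 1^T$.

Induction now gives
$$\mathcal W_0\subset\mathcal A(\Gamma_0),\qquad\operatorname{Alg}(\mathcal W_k)\subset\mathcal A(\Gamma_{2k+1}),\qquad\mathcal W_{k+1}\subset\mathcal A(\Gamma_{2k+2}).$$
The same inclusions hold with the additional generators allowed in (iv).

Finally, a point $((u,\alpha),(v,\beta))$ with $u,v\in V$ can belong to $\Gamma^+$ only through item 2. If $x$ vanishes on $\Gamma_{2k}$, then $\tilde x$ therefore vanishes on $\Gamma_{2k}^+$. By orthogonality of the $B_{g,h}$, the matrix $Mx$ is orthogonal to $\mathcal A(\Gamma_{2k})$. This proves (iv). ∎

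**Remark A.1.** Suppose that $m=n\ge9q^2$ and $\omega_0=1$. We may instead take $L=\lfloor\sqrt n/q\rfloor$ and let $Mx$ be an $L\times L$ arrangement of blocks $B(\tilde x)/L$, padded with zeros. The proof is unchanged, with $2L$ copies of $G\times G$ and $\omega=\xi qL\in(3/4,1]$. The range of $M$ now occupies a fraction $q^2L/n\le\ell^2/\sqrt n$ of the rows and of the columns. Since the $Z\times Z$ block in Step 4 is arbitrary, (iv) remains true when matrices supported in $Z\times Z$ are added to the generators of $\mathcal W_0$.
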